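# The worst case of convergent tabu search with recency memory is $3^{n/3}$, up to a linear factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponential growth rate of the worst-case convergence time of the tabu search that always moves to a least recently visited neighbor. On every strongly connected neighborhood graph with $n$ solutions, and under any tie-breaking, the search visits all solutions within $8n\cdot 3^{n/3}$ steps. For every $n\ge 4$, some asymmetric neighborhood requires at least $3^{n/3-1}$ steps. These bounds replace the upper bound of order $2^n$ and the lower bound of order $2^{n/2}$ given by Glover and Hanafi.

*Keywords:* Tabu search; Recency memory; Finite convergence; Graph exploration

## 1. Introduction

Consider the problem of minimizing an objective function over a finite set $X$ of $n$ solutions, by a search that moves from each solution $x$ to a member of a neighborhood $N(x)\subseteq X$. The search traces a walk in the digraph with an arc from $x$ to each member of $N(x)$. If nothing is known about the objective, an optimum is guaranteed only when the walk has reached every node.

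Tabu search uses memory to steer this walk. Glover [5] proposed a rule for revisiting solutions, and Hanafi [7] proved its finiteness for connected symmetric neighborhoods. Glover and Hanafi [6] gave explicit bounds for the method CTS-Simple, which moves to the neighbor whose last visit lies furthest in the past. Their Theorem 2 shows that on a strongly connected digraph it visits all solutions within $U_n$ steps, where $U_1=0$ and $U_{n+1}=2U_n+1$. Their worst example takes about $2^{n/2+1}$ steps. The base of the exponential was thus left between $\sqrt2$ and $2$, and we know of no later improvement of the upper bound.

We show that the base is exactly $3^{1/3}=1.442\ldots$. The main work lies in the upper bound. We fix one solution and count the visits to it, passing outward through the layers of solutions at equal distance from it. Each additional solution is shown to cost a factor of at most $3^{1/3}$. This is proved by amortization, in which part of the count is transferred from one period of the search to an earlier one.

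The paper is organized as follows. Section 2 describes the algorithm and states the results. Section 3 develops the tools for the upper bound, and Section 4 proves it. Section 5 makes comparisons with other work, and Section 6 discusses the scope of the results. The lower bound is proved in Appendix A.

## 2. The convergent tabu search algorithm

We work under the assumptions of [6], in the following form.

**Initialization assumption (IA).** The search starts at an arbitrary solution, and all other solutions are unvisited.

**Method assumption (MA).** The search moves to an unvisited neighbor of the current solution if there is one, with ties broken arbitrarily. Otherwise it moves to the neighbor whose most recent visit is earliest.

**Neighborhood assumption (NA).** $X$ is finite, and every solution can be reached from every other by a sequence of moves.

For $n\ge2$ a loop is never used, so we assume $x\notin N(x)$.

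**Theorem 1.** *Assume IA, MA and NA, and let $n\ge2$. Until all solutions have been reached, no solution is visited more than $8\cdot3^{n/3}$ times. Consequently CTS-Simple visits every solution within $8(n-1)3^{n/3}$ steps.*

**Theorem 2.** *For every $n\ge4$ there are a neighborhood structure satisfying NA, with $|N(x)|\le3$ for all $x$, and a starting solution for which CTS-Simple needs at least $3^{n/3-1}$ steps to visit every solution, however ties are broken. During these steps one solution is visited at least $2\cdot3^{n/3-2}$ times.*

**Remark 1.** The worst-case number of visits to a single solution is therefore $\Theta(3^{n/3})$, and the worst-case number of steps is determined within a factor $O(n)$. The bound of Theorem 1 is smaller than $U_n$ for all $n\ge17$.

## 3. Layers, windows and weights

Put $\lambda=3^{1/3}$. We use $m\le\lambda^m$ for integers $m\ge0$ without further mention. For integers $m\ge2$ we also have

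$$3(m-2+\lambda)\le(1+\lambda)\lambda^m,\qquad m-2+2\lambda\le2\lambda^{m-1},\tag{1}$$

$$(k+2)m-6+2\lambda\le\lambda^{m+k+1}\quad(k=0,1,2),\tag{2}$$

$$2m-4+3\lambda\le\lambda^{m+2}\quad(m\ne3).\tag{3}$$

These are checked directly for $m\le4$. From $m=4$ onward, each left side grows by a factor less than $\lambda$ when $m$ increases by one.

### 3.1. Layers and windows

By [6], every solution is eventually visited. Let $z$ be the last one reached, and fix $r\ne z$. Number the trajectory from the first visit to $r$ to the first visit to $z$ as $x_0=r,x_1,\dots,x_T=z$.

The *layer* $L_j$ consists of the nodes at distance $j$ from $r$. Put $S_j=L_0\cup\dots\cup L_j$, and let $z\in L_d$. A time $t$ has *level* $j$ if $x_t\in L_j$. The level rises by at most one per step. Let $\tau_j$ be the first time of level $j$.

For $j<d$, a *gate* of $L_j$ is a node of $L_j$ with neighbors in $L_{j+1}$, which are its *children*. The layer is *narrow* if it has one gate and *wide* otherwise. A *$j$-sojourn* is a maximal interval of times of level at most $j$, and a *$j$-excursion* is a maximal interval of times of level greater than $j$.

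A *window* is an interval $W=[s,t]\subseteq[0,T]$. Its *anchor* is $x_s$, and its *interior* is $(s,t)$. We use the following terms.

- $W$ *avoids* $v$ if no interior time is a visit to $v$.
- $W$ is a *$j$-window* if $s$ has level at least $j$.
- $W$ is a *$j$-bridge* if both ends have level at least $j$ and it avoids some node of $S_{j-1}$.
- A time $u\in(s,t]$ is *fresh* if $x_u$ does not occur in $[s,u-1]$.

Assumption MA has the following immediate consequence, which also underlies the proof in [6].

**(R)** Let $u$ be interior and $w\in N(x_u)$. If $w$ does not occur in $[s,u]$, or if $W$ avoids $w$ and $x_{u+1}\ne w$, then $u+1$ is fresh.

An interior time $u$ of level $j$ is *returning* if $W$ has a later time of level at most $j$ and, for the first such time $u'$, all of $u+1,\dots,u'$ are fresh. A node $y\in L_j$ is *blocked* in $W$ if all its interior visits are returning. An avoided node is thus blocked. A blocked node of $L_j$ stays blocked in every initial part of $W$ that ends at level at most $j$. By (R), $y$ is blocked if it has a neighbor absent from $(s,t]$ and none of its interior visits is followed by a time of level $j+1$.

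**Lemma 1.** *Let $W$ be a $(j+1)$-window, and let $Q\subseteq L_{j+1}$ be a nonempty set of nodes blocked in $W$. One of the following holds.*

*(i) $W$ avoids a node of $Q$.*

*(ii) $W$ splits into a $(j+1)$-bridge followed by a $(j+1)$-window avoiding all of $Q$.*

*(iii) $W$ splits into $W_1$ and $W_2$ at a fresh visit to some $v\in L_{j+1}\setminus Q$, entered from level at least $j+1$. The window $W_1$ avoids $v$, and the nodes of $Q$ are blocked in it. The window $W_2$ has anchor $v$ and avoids all of $Q$.*

**Proof.** Suppose (i) fails. Take the last interior visit to $Q$, and let $u'$ be the next time of level at most $j+1$. It is fresh, so $v=x_{u'}\notin Q$. If $v\in S_j$, splitting at $u'-1$ gives (ii). Otherwise splitting at $u'$ gives (iii). □

Suppose $L_{j+1}$ is narrow, with gate $y$. Call $y$ *regular* if every node of $S_{j+1}$ with an arc to $y$ lies in $L_j$ and has all of $L_{j+1}$ as children.

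**Lemma 2.** *(a) If $y$ is regular, then in a window from $y$ to $y$ that avoids another node of $L_{j+1}$, every time of level at most $j+1$ is a visit to $y$.*

*(b) If another node $y'\in L_{j+1}$ has an arc to $y$, then $y'$ is blocked in every window that avoids $y$ and does not end at $y$.*

**Proof.** In (a), a step into $y$ from $S_{j+1}$ would be fresh by (R), although $y$ is the anchor. A visit to $S_{j+1}\setminus\{y\}$ would have to be followed by such a step, since $y$ is the only gate. Part (b) follows from (R), because $y'$ is not a gate. □

### 3.2. The induction hypothesis

For $j=0,\dots,d-1$ we construct a nonnegative weight $\mu=\mu_j$ on the times, vanishing at levels above $j$. The weight $\mu_0$ is the indicator of the visits to $r$. The weight of a window $[s,t]$ is $\mu(s,t]$, so weights add when a window is split.

At stage $j$, weights are expressed in the unit $\Lambda_j=\lambda^{|S_j|-1}$. They will satisfy the appropriate one of the following two conditions.

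**Wide condition.** There are numbers $0\le a\le b$, with $ka+b\le\lambda^{k+1}$ for $k=0,1,2$, such that:

- (W1) Every $j$-window avoiding a node of $L_j$, and every $j$-bridge, has weight at most $a$.
- (W2) A $j$-window has weight at most $\lambda$ if a gate of $L_j$ is blocked in it, and at most $b$ if two gates are.

It follows that $a\le1$ and that $ka+b\le k+1\le\lambda^{k+1}$ for all $k\ge2$.

**Narrow condition.** Let $x$ be the gate. There are numbers $g,h,f$ with

$$0\le h\le g\le1,\quad g\le f\le g+h,\quad f\le\lambda,\quad 2g+h\le1+\lambda,\quad f+h\le2.11,\tag{4}$$

such that:

- (N1) Every $j$-window avoiding $x$ has weight at most $g$.
- (N2) Every window from $x$ to $x$ that avoids a node of $S_j\setminus\{x\}$ has weight at most $h$.
- (N3) Every $j$-sojourn other than the first has weight at most $f$.

The condition is *strict* if $f+h\le\lambda^2=2.080\ldots$. Note that (4) gives $h<0.82$. Layer $L_0$ satisfies the strict condition with $g=f=1$ and $h=0$.

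We record two observations about a narrow layer.

**(O1)** Let $\sigma$ be a $j$-sojourn other than the first. Let $u_1<\dots<u_q$ be its visits to $x$, so that $u_q$ is its last time, and let $u_0$ be the last time of the preceding sojourn. If $q\ge2$, put $v=x_{u_{q-1}+1}$. By (R), the window $[u_0,u_{q-1}]$ avoids $v\in S_j\setminus\{x\}$. The window $[u_{q-1},u_q]$ avoids $x$.

Hence (N1) and (N2) imply (N3) with $f=g+h$. With this choice of $f$, the strict condition holds as soon as (N1), (N2) and the following inequalities hold:

$$h\le g\le1,\qquad g+h\le\lambda,\qquad g+2h\le\lambda^2.\tag{5}$$

**(O2)** Every $(j+1)$-bridge has weight at most $h$. If it avoids $x$, it contains no sojourn and has weight zero. Otherwise move each end back to the latest preceding visit to $x$, and apply (N2).

For a wide layer, every $(j+1)$-bridge has weight at most $a$, by (W1).

### 3.3. Windows that miss a node of the next layer

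From now on, $m=|L_{j+1}|$. Let $W$ be a $(j+1)$-window avoiding $w\in L_{j+1}$, and let $x$ be a gate with child $w$. If $W$ has no time of level at most $j$, its weight is zero. Otherwise shorten it to end at its last such time, which does not change its weight.

An *escape* is an interior visit to $x$ in the shortened window that is not returning. Its *trail* is the maximal run of fresh times that follows it. By (R), the trail is nonempty. It begins at a child of $x$, stays above level $j$, and is followed by a time that is not fresh. The last node of $L_{j+1}$ on the trail, called its *tip*, is therefore neither blocked in $W$ nor the anchor.

Distinct trails have no node in common. Thus the number $k$ of escapes is less than the number of children of $x$. Also

$$k\le m-|D|\tag{6}$$

for every set $D\subseteq L_{j+1}$ whose members are each blocked in $W$ or equal to its anchor.

**Lemma 3.** *(a) Under the narrow condition, $\mu(W)\le(k+1)g+h$.*

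*(b) Under the wide condition, $\mu(W)\le\min\{(k+2)a,\ ka+\lambda\}$.*

*(c) Under the wide condition, let $D\ni w$ be as in (6). If a gate $x'\ne x$ has a child that is avoided by $W$ or lies outside $D$, then $\mu(W)\le(m-|D|)a+b$.*

**Proof.** Split the shortened window at its last returning visit to $x$, if there is one. The first part avoids a node of $S_j\setminus\{x\}$. In the wide case it has weight at most $a$. In the narrow case it has weight at most $h$, as we see by extending it back to a visit to $x$. The escapes cut the remainder into at most $k+1$ $j$-windows avoiding $x$. This proves (a) and the first bound in (b).

Continue with the wide case. If some escape precedes the last returning visit, the same argument gives $(k+1)a\le ka+b\le ka+\lambda$. Otherwise let $W_0$ be the part up to the first escape, or the whole shortened window if $k=0$. Then $x$ is blocked in $W_0$, and $\mu(W)\le\mu(W_0)+ka$. This proves (b).

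For (c), the bounds already obtained suffice if $k<m-|D|$, or if an escape precedes the last returning visit. In the remaining case every node of $L_{j+1}\setminus D$ is the tip of a trail, and so does not occur in $W_0$. By (R), each interior visit to $x'$ in $W_0$ is followed by a fresh time. If this visit were not returning, it would have a trail inside $W_0$ with a tip outside $D$, which is impossible. So both $x$ and $x'$ are blocked in $W_0$, and $\mu(W_0)\le b$. □

## 4. Proof of the upper bound

Assume that layer $j$ satisfies its condition and that $j+1<d$. We establish the condition for layer $j+1$. Weights remain in the unit $\Lambda_j$ during the calculation, so the new parameters, marked with primes, must finally be divided by $\lambda^m$.

Every narrow condition obtained will be strict, with one exception in Case 4. Strictness is needed only in Case 5, and the exception is treated separately in that situation.

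### 4.1. Leaving a wide layer

We keep the same weight. Put $A=(m-1)a+b$ and, if $m\ge2$,

$$J=(m-2)a+b,\qquad B=m-2+\lambda.$$

Then $A\le\lambda^m$ and $J\le\min\{B,\lambda^{m-1}\}$. Call a node an *only child* if it is the sole child of some gate of $L_j$. By Lemma 3, a $(j+1)$-window avoiding $w\in L_{j+1}$ has weight at most:

- (P1) $A$, in all cases;
- (P2) $B$, if another node of $L_{j+1}$ is blocked or is the anchor, or if some gate has $w$ but not all of $L_{j+1}$ as children;
- (P3) $J$, if another node of $L_{j+1}$ is avoided, or if another node of $L_{j+1}$ that is not an only child is blocked or is the anchor;
- (P4) $m-3+\lambda$, if two other nodes of $L_{j+1}$ are each blocked or the anchor;
- (P5) $\lambda$, if $w$ is an only child.

Consider alternative (iii) of Lemma 1 with $Q=\{y\}$. If neither $y$ nor $v$ is an only child, both parts have weight at most $J$. Otherwise one part has weight at most $\lambda$ and the other at most $B$. By (1), in either case

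$$\mu(W_1)+\mu(W_2)\le2\lambda^{m-1}<\lambda^{m+1}.\tag{7}$$

**Case 1: $L_{j+1}$ is wide.** Take $a'=A$, which gives (W1). By Lemma 1 and (7), a $(j+1)$-window with one blocked gate has weight at most $\max\{a+A,2\lambda^{m-1}\}\le\lambda^{m+1}$.

With two blocked gates, the three alternatives of Lemma 1 give $A$, $a+J=A$ and $2(m-3+\lambda)$. The last is possible only for $m\ge3$. Let $b'$ be the largest applicable bound.

If $b'=A$, then $ka'+b'\le(k+1)\lambda^m\le\lambda^{m+k+1}$. Otherwise $m\ge3$, so $A\le m$, and the required inequality for $k=0,1,2$ follows from (2).

In Cases 2–4, $L_{j+1}$ is narrow, with gate $y$.

**Case 2: $y$ is regular.** This includes $m=1$. By (P1) and Lemma 2(a) we may take $g'=A$ and $h'=a$. Inequalities (5) hold after division by $\lambda^m$, because $A+ka\le\lambda^{m+k}$ for $k=0,1,2$.

**Case 3: $y$ is irregular and is not an only child.** By (P2) and Lemma 2(b), we may take $g'=B$. Here, and in Case 6, a final visit to $y$ has no weight and can be deleted before Lemma 2(b) is applied. By (P3) we may take $h'=J\ge a$.

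A $(j+1)$-sojourn other than the first, together with the time preceding it, is a $(j+1)$-window in which $y$ is blocked. By Lemma 1, (1) and (7), its weight is at most $\max\{a+B,2\lambda^{m-1}\}=2\lambda^{m-1}$. We may therefore take $f'=\min\{2\lambda^{m-1},B+J\}$. Then

$$h'\le g'\le\lambda^m,\quad g'\le f'\le\lambda^{m+1},\quad 2g'+h'\le3B\le(1+\lambda)\lambda^m,\quad f'+h'\le3\lambda^{m-1}=\lambda^{m+2}.$$

The strict condition holds.

**Case 4: $y$ is irregular and is an only child.** Conditions (N1) and (N2) hold with bounds $\lambda$ and $B$, by (P5) and (P2). By (O1), we may take $g'=h'=B$ and $f'=B+\lambda$. The first four requirements in (4) follow from (1) and $\lambda\le B\le m$. Moreover $f'+h'=2m-4+3\lambda$. By (3), the condition is strict unless $m=3$. For $m=3$ it still holds, since $2+3\lambda<2.11\cdot3$.

Suppose now that $m=3$, $|L_{j+2}|=1$ and $j+2<d$. We establish the strict condition for layer $j+2$ directly, with the same weight.

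A $(j+2)$-window avoiding the single node of $L_{j+2}$ meets at most one $(j+1)$-sojourn, which is not the first. So we may take $g''=B+\lambda=1+2\lambda$. By (O2), we may take $h''=B=1+\lambda$.

Apply (O1) to a $(j+2)$-sojourn other than the first. If $q=1$, its weight is at most $g''$. If $q\ge2$ and $v\in S_j\cup\{y\}$, its weight is at most $a+g''\le2+2\lambda$.

Otherwise $v\in L_{j+1}\setminus\{y\}$. The part up to $u_{q-1}$ has weight at most $1+\lambda$. The remaining weight lies in a single $(j+1)$-sojourn, which is a window with anchor $v$ in which $y$ is blocked. Apply Lemma 1 to this window.

- Alternatives (i) and (ii) give at most $a+\lambda$, by (P5).
- In alternative (iii), the first part avoids the third node of $L_{j+1}$, has anchor $v$, and has $y$ blocked. It has weight at most $\lambda$ by (P4). The second part has weight at most $\lambda$ by (P5).

So we may take $f''=1+3\lambda$. The new unit is $\lambda^4=3\lambda$. The required inequalities are $h''\le g''\le\lambda^4$, $g''\le f''\le g''+h''$, and

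$$1+3\lambda\le\lambda^5,\qquad 2+4\lambda\le9,\qquad 3+5\lambda\le3\lambda(1+\lambda).$$

All of them hold.

### 4.2. Leaving a narrow layer

Let $x$ be the gate of $L_j$. All nodes of $L_{j+1}$ are its children.

**Case 5: $m=1$.** We keep the same weight. The condition for layer $j$ may be assumed strict, since the exception has just been treated. By (N3) and (O2) we may take $g'=f$ and $h'=h$. Inequalities (5) hold after division by $\lambda$, because $h\le f\le\lambda$, $f+h\le\lambda^2$ and $f+2h<3$.

**Case 6: $m\ge2$, and $L_{j+1}$ is narrow with an irregular gate $y$.** We again keep the same weight. Another node of $L_{j+1}$ has an arc to $y$. Lemma 2(b), (6) and Lemma 3(a) therefore give $g'=(m-1)g+h$.

Consider a window from $y$ to $y$ that avoids $v\in L_{j+1}\setminus\{y\}$ and has positive weight. Its last time of level at most $j$ is a visit to $x$, followed by a fresh child. This child and the first nodes of the trails are distinct, and all differ from $v$ and $y$. So $k\le m-3$. Lemma 3(a) and (O2) now give $h'=(m-2)g+h$.

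Clearly $h'\le g'\le\lambda^m$. To obtain (5), it remains to check

$$(2m-3)g+2h\le\lambda^{m+1},\qquad(3m-5)g+3h\le\lambda^{m+2}.$$

For $m=2$ the left sides are at most $3$ and $4$. For $m=3$ they are at most $4.26$ and $5.89$, since $g+h\le\frac23(1+\lambda)<1.63$. For $m\ge4$, the bound $2g+h\le1+\lambda$ makes them at most $2(m-1)$ and $3(m-1)$. These values suffice.

The two remaining cases require a new weight. Put $e=f-g\le h$ and $H=h+e$. From (4),

$$H\le2g,\qquad g+H\le2.11,\qquad2g+H<3,\qquad cg+H\le c-2+2\lambda\quad(c\ge3).\tag{8}$$

For the third inequality, write $2g+H=\frac12[(2g+h)+f+(f+h)]$. For the fourth, use $3g+H=(2g+h)+f$.

**Lemma 4.** *If $m\ge2$, there is a nonnegative weight $\mu'$, supported on times of level $j+1$, with the following properties.*

*(a) $\mu'(\tau_{j+1},T]\ge\mu(\tau_{j+1},T]-e$.*

*(b) $\mu'(W)\le\mu(W)+e$ for every $(j+1)$-window $W$.*

*(c) $\mu'(u)\le g$ for all $u$. If $\mu'(u)>0$, then $x_u$ was a least recently visited node of $L_{j+1}$ just before time $u$.*

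*(d) If $\mu'(u)>0$ and $u$ is not the first time of its $j$-excursion, then that excursion has visited all of $L_{j+1}$ by time $u$.*

**Proof.** List the $j$-sojourns and $j$-excursions in order as $\sigma_0,E_0,\sigma_1,E_1,\dots$. Discard the weight of $\sigma_0$. For $i\ge1$, place weight $\min\{g,\mu(\sigma_i)\}$ on the first time of $E_i$. This leaves an excess of at most $e$ from each $\sigma_i$. Discard the excess of $\sigma_1$.

Suppose $i\ge2$ and $\sigma_i$ has positive excess. In the notation of (O1) we have $q\ge2$, and the excess is at most $\mu(u_0,u_{q-1}]$. There are two possibilities for the node $v$.

If $v$ does not occur in $\sigma_{i-1}$, the window from the end of $\sigma_{i-2}$ to $u_{q-1}$ avoids $v$. By (N2), the sum of $\mu(\sigma_{i-1})$ and the excess is at most $h\le g$. Add the excess to the first time of $E_{i-1}$.

If $v$ occurs in $\sigma_{i-1}$, recall that $x$ chose $v$ at time $u_{q-1}$. Every child of $x$ had been visited more recently than $v$, and hence during $E_{i-1}$. Place the excess on the time at which $E_{i-1}$ first completes its visits to all of $L_{j+1}$. This is not its first time, because $m\ge2$. The node visited then is the least recently visited node of $L_{j+1}$.

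Each excursion receives at most one excess, and by MA each excursion begins at a least recently visited node of $L_{j+1}$. This gives (a), (c) and (d). For (b), all $\mu'$-weight in $W$ comes from sojourns contained in $W$, except possibly the excess of the first sojourn after $W$. □

Set $\mu_{j+1}=\mu'$. By (O2) and (b), every $(j+1)$-bridge has $\mu'$-weight at most $H$.

If $W=[s,t]$ avoids a node of $L_{j+1}$, then (c) shows that each interior time of positive weight is fresh. Hence

$$\mu'(W)\le g\cdot\#\{\text{fresh interior visits to }L_{j+1}\}+\mu'(t).\tag{9}$$

In particular $\mu'(W)\le mg$. This bound decreases by $g$ for each further node of $L_{j+1}$ that is avoided or is the anchor.

**Case 7: $m\ge2$, and $L_{j+1}$ is narrow with a regular gate $y$.** Take $g'=mg$ and $h'=H$. A window from $y$ to $y$ that avoids another node of $L_{j+1}$ has weight zero, by Lemma 2(a) and Lemma 4(c). So (N1) and (N2) hold. By (8),

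$$h'\le g'\le\lambda^m,\qquad g'+h'\le m+1,\qquad g'+2h'\le m+2.22\le\lambda^{m+2}.$$

This gives (5).

**Case 8: $L_{j+1}$ is wide.** Take $a'=mg\ge H$, which gives (W1).

First let one gate $y$ be blocked in a $(j+1)$-window. Alternatives (i) and (ii) of Lemma 1 give weight at most $mg+H\le m+1$.

In alternative (iii), $\mu'(W_2)\le(m-1)g$. Let $t_1$ be the last time of $W_1$. By (9), the total weight is at most $3g\le\lambda^3$ if $m=2$, and at most $2(m-1)g$ if $\mu'(t_1)=0$.

Suppose instead that $m\ge3$ and $\mu'(t_1)>0$. We claim that

$$\mu'(W_1)\le(m-2)g+H.\tag{10}$$

If $W_1$ has no time of level at most $j$, this follows from Lemma 4(b). Otherwise the excursion $E$ containing $t_1$ begins in the interior of $W_1$. By (R), it begins with a fresh node other than $v$. By Lemma 4(d), $E$ visits all of $L_{j+1}$ by time $t_1$.

If the first node of $E$ is $y$, its next visit to $L_{j+1}$ is fresh, because $y$ is blocked. That visit precedes $t_1$, because $m\ge3$. In either case some node of $L_{j+1}\setminus\{y,v\}$ has its first occurrence in $W_1$ during $E$. This node is not the tip of a trail of the shortened window, and neither is $y$ or $v$. Thus $k\le m-3$, and Lemmas 3(a) and 4(b) prove (10).

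The total weight is then at most $(2m-3)g+H\le2(m-1)$, by (8). All the bounds obtained for one blocked gate are at most $\lambda^{m+1}$, as required.

Now let two gates be blocked. Alternatives (i) and (ii) give $mg$ and $(m-1)g+H$. Alternative (iii) requires $m\ge3$. In that alternative $\mu'(W_2)\le(m-2)g$, and (10) follows directly from (6) and Lemmas 3(a) and 4(b). So we may take

$$b'=\max\{2g,\ g+H\}\quad(m=2),\qquad b'=\max\{mg,\ (2m-4)g+H\}\quad(m\ge3).$$

We must check $ka'+b'\le\lambda^{m+k+1}$ for $k=0,1,2$. This is immediate if $b'=mg$. Otherwise, for $m=2$, (8) bounds the three left sides by $2.11$, $1+2\lambda$ and $3+2\lambda$, which suffices. For $m\ge3$, the left side is $cg+H$ with $c=(k+2)m-4$. It is less than $3$ if $c=2$. If $c\ge3$, the inequality follows from (8) and (2).

This completes the induction.

### 4.3. Proof of Theorem 1

We return to absolute units, and put $M_j=\mu_j(\tau_j,T]$. The number of visits to $r$ is $1+M_0$.

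First bound $\mu_j(\tau_j,\tau_{j+1}]$. If $L_j$ is wide, its gates are blocked in $[\tau_j,\tau_{j+1}-1]$, so this weight is at most $\lambda\Lambda_j$. If $L_j$ is narrow, the part up to the first visit to the gate has weight at most $g\Lambda_j$. The argument of (O1) bounds the rest by $(g+h)\Lambda_j$. In both cases the weight is at most $(1+\lambda)\Lambda_j$.

A change of weight loses at most a further $e\Lambda_j<\Lambda_j$, by Lemma 4(a). Hence

$$M_j\le M_{j+1}+4\Lambda_j\qquad(j<d-1).$$

Finally, $[\tau_d,T]$ is a $d$-window avoiding $z$. By Lemma 3, its $\mu_{d-1}$-weight is at most

$$(|L_d|+1)\Lambda_{d-1}\le\lambda^{|S_d|}\le\lambda^n.$$

The numbers $\Lambda_0,\dots,\Lambda_{d-1}$ are distinct powers of $\lambda$, none exceeding $\lambda^{n-2}$. Therefore

$$1+M_0\le1+\frac{4\lambda^{n-1}}{\lambda-1}+\lambda^n<1+7.3\lambda^n<8\lambda^n.$$

This holds for each of the $n-1$ choices of $r\ne z$. Each step taken before $z$ is reached starts at one of these nodes, so summing gives the bound on the number of steps. □

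## 5. Comparisons with other approaches

The rule MA also appears in graph exploration, as the least recently visited vertex policy [1] and as the robot crawler [2]. Malpani et al. [10] give exponential examples for recency-based token circulation. Akash et al. [1] give a lower bound of order $2^{n/9}$ for MA on planar undirected graphs of maximum degree three. They record the worst case as $\exp(\Theta(n))$, without determining the base. Theorems 1 and 2 supply the base for directed graphs.

Exponential lower bounds are also known when the time stamps are attached to edges [4,9], and superpolynomial ones when visit counts replace time stamps [8]. Those are different processes, and our proof does not apply to them.

The induction in [6] adds one solution at a time and pays a factor of two for it. A bound that treats a layer of $m$ nodes in isolation similarly pays $m+1$, as at the end of Section 4.3. The extra unit accounts for moves back to nodes of earlier layers. Lemma 3(c) offsets it when a layer has a second gate. When there is only one gate, Lemma 4 charges it to an earlier excursion.

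## 6. Practical considerations

The constant-factor result of Remark 1 concerns visits to a single solution. We do not know whether the additional factor $n$ in the bound on the number of steps can be removed.

Theorem 1 applies to symmetric neighborhoods as well. The example for Theorem 2 is asymmetric, however, and the exact base in the symmetric case remains open. The example draws its difficulty from many irreversible moves back to one solution. The results thus describe the guarantee that recency memory provides when nothing beyond NA is known about the neighborhood.

## Appendix A. An exponential path in an asymmetric graph

The construction is Example 1 of [6], with two return nodes at each stage instead of one.

**Proof of Theorem 2.** Put $k=\lfloor(n-1)/3\rfloor$, and take nodes $y_0,\dots,y_k$. For $i<k$, let $N(y_i)$ consist of $y_{i+1}$ and two new nodes, each having $y_0$ as its only neighbor. Join $y_k$ to $y_0$ by a directed path through the remaining $n-3k-1$ nodes. The digraph is strongly connected. Start the search at $y_0$.

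The three neighbors of $y_i$ are entered only from $y_i$, so MA selects them in a fixed cyclic order. Let $D_i$ be the number of departures from $y_i$ made by the time all nodes have been visited. Then

$$D_{k-1}\ge3,\qquad D_i-1\ge3(D_{i+1}-1)\quad(i<k-1).$$

Hence $D_0\ge2\cdot3^{k-1}+1$. Successive departures from $y_0$ are at least two steps apart, so the search takes at least $4\cdot3^{k-1}$ steps. Both assertions follow from $k\ge n/3-1$. □

## References

[1] A.K. Akash, S.P. Fekete, S.K. Lee, A. López-Ortiz, D. Maftuleac, J. McLurkin, Lower bounds for graph exploration using local policies, J. Graph Algorithms Appl. 21 (2017) 371–387.

[2] A. Bonato, R.M. del Río-Chanona, C. MacRury, J. Nicolaidis, X. Pérez-Giménez, P. Prałat, K. Ternovsky, The robot crawler number of a graph, in: Algorithms and Models for the Web Graph (WAW), 2015.

[3] F. Glover, M. Laguna, Tabu Search, Kluwer, Dordrecht, 1997.

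[4] C. Cooper, D. Ilcinkas, R. Klasing, A. Kosowski, Derandomizing random walks in undirected graphs using locally fair exploration strategies, Distrib. Comput. 24 (2011) 91–99.

[5] F. Glover, Tabu search, Part II, ORSA J. Comput. 2 (1990) 4–32.

[6] F. Glover, S. Hanafi, Tabu search and finite convergence, Discrete Appl. Math. 119 (2002) 3–36.

[7] S. Hanafi, On the convergence of tabu search, J. Heuristics 7 (2001) 47–58.

[8] S. Koenig, B. Szymanski, Y. Liu, Efficient and inefficient ant coverage methods, Ann. Math. Artif. Intell. 31 (2001) 41–76.

[9] Z. Li, A. Vetta, Bounds on the cleaning times of robot vacuums, Oper. Res. Lett. 38 (2010) 69–71.

[10] N. Malpani, Y. Chen, N.H. Vaidya, J.L. Welch, Distributed token circulation in mobile ad hoc networks, IEEE Trans. Mobile Comput. 4 (2005) 154–165.
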